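# Anchor Words Can Replace Labels: Learning Any Finite Class of Taggers from Raw Text and an Approximate Lexicon

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that anchor words support unsupervised tagging without a hidden Markov model (HMM). The tag sequence may have any distribution, and words may depend on one another given the tags. We assume a known reference lexicon in which every tag emits an anchor with probability at least $p$, and which predicts the effect of substituting one word to within a factor $\Gamma$. For any finite class $\mathcal T$ of taggers, $O(\Gamma^2\log|\mathcal T|/(p\epsilon))$ unlabeled sentences then suffice to select a tagger with whole-sentence error at most $1.01(2+\Gamma^6)\,\mathrm{OPT}+\epsilon$, where OPT is the least error in the class. The bound does not involve sentence length or vocabulary size, and it is optimal in $|\mathcal T|$, $p$ and $\epsilon$. This learner solves convex programs of exponential size. A second learner only evaluates the candidate taggers, but its sample size is linear in the sentence length. If words are independent given tags, the lexicon can itself be estimated under rank and frequency conditions, and the factor in front of OPT approaches 3.

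## 1 Introduction

A theory of unsupervised tagging should explain when raw text can do the work of annotation. Stratos, Collins and Hsu (2016) identified a useful property: each tag has an *anchor*, a word that no other tag emits. They verified it in ten treebanks and derived a consistent estimator for HMMs that have it.

The anchors are realistic, but the HMM is not. Tags are not Markov, and words are not independent given tags. Stratos et al. ask what is gained by accurately estimating a wrong model, and they observe that likelihood can rise while accuracy falls. They close by proposing an extension to log-linear and neural models.

In this work, we keep the anchors and remove the HMM. A tagger is any function from sentences to tag sequences, and the goal is to compete with the best tagger in a given finite class. The tag distribution is unrestricted. We assume only that an anchored reference lexicon predicts, to within a factor $\Gamma$, how the probability of a tagged sentence changes when one word is exchanged for another of the same tag. An anchor HMM with its own lexicon has $\Gamma=1$.

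Under this assumption we make three contributions.

First, we prove that two models with nearly the same distribution of *words* must tag in nearly the same way, provided each can tag its own output accurately (Proposition 4.1). The constants do not depend on the sentence length, even when a single wrong tag counts as a failure.

Second, we derive a learner for any finite class of taggers (Theorem 4.1). When the class contains a perfect tagger, its sample size is the standard supervised one multiplied by $O(\Gamma^2/p)$, where $p$ is the least probability with which a tag emits an anchor. Otherwise it also loses a factor of about $2+\Gamma^6$ against the best error in the class. This result concerns data, since the learner is not computationally efficient. A simpler learner achieves a factor of about $1+\Gamma^2$, but for whole sentences its sample size grows with their length (Theorem 4.2). For independent emissions, no lexicon need be supplied under the conditions of Corollary 4.2.

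Third, we show that order $\log|\mathcal T|/(p\epsilon)$ sentences are necessary and that no learner can guarantee a factor below $\Gamma^2$. We also show that for $\Gamma>1$ a full-rank lexicon cannot take the place of an anchored one.

Section 2 fixes notation and Section 3 defines the model. Section 4 derives the learners, Section 5 gives lower bounds, and Section 6 discusses related work.

## 2 Notation

Words lie in $[n]=\{1,\dots,n\}$ and tags in $[m]$. A sentence is $x\in[n]^N$, and $x[i\to u]$ is $x$ with its $i$-th word replaced by $u$. For a distribution $P$ of tagged sentences $(H,X)$, we write $P(x)$ for the marginal of $X$. The squared Hellinger distance between word marginals is

$$\mathrm{hel}(P,Q)=1-\sum_x\sqrt{P(x)Q(x)}.$$

A *tagger* is a map $a:[n]^N\to[m]^N$. We fix a known distribution over sets $I\subseteq[N]$, drawn independently of $(H,X)$, and define

$$\mathrm{err}_P(a)=\Pr\big(a(X)_I\ne H_I\big),\qquad \mathrm{dis}_P(a,b)=\Pr\big(a(X)_I\ne b(X)_I\big).$$

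Taking $I=[N]$ gives whole-sentence error, a random singleton gives token error, and a random interval gives span error. Our upper bounds hold for every choice. The letter $C$ denotes an absolute constant that may change between occurrences.

## 3 The Anchor Substitution Model

A *lexicon* $o$ gives a distribution $o(\cdot|t)$ over words for each tag $t$. A word $w$ is an *anchor* of $t$ if $o(w|t)>0$ and $o(w|t')=0$ for all $t'\neq t$. Let $p_t$ be the total probability of the anchors of $t$ under $o(\cdot|t)$. We assume that $p:=\min_t p_t>0$.

**Definition 3.1.** *For $\Gamma\ge1$, the **anchor substitution model** $\mathcal J(o,\Gamma)$ is the set of distributions $P$ on $[m]^N\times[n]^N$ such that, for all $h,x,i,u$,*

$$P(h,x[i\to u])\;o(x_i|h_i)\;\le\;\Gamma\;P(h,x)\;o(u|h_i).\tag{1}$$

For example, the model contains every distribution of the form

$$P(h,x)\propto q(h)\,e^{f(h,x)}\prod_i o(x_i|h_i),$$

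where $q$ is arbitrary and changing one word changes $f$ by at most $\log\Gamma$. The term $f$ can express topics and lexical dependencies of any range. The anchor HMM is the special case in which $f=0$ and $q$ is Markov. Condition (1) resembles the finite energy condition of percolation theory (Newman and Schulman, 1981). It is linear in $P$, so $\mathcal J(o,\Gamma)$ is convex and compact.

Define $\nu(w)=1/p_t$ if $w$ is an anchor of $t$, and $\nu(w)=0$ if $w$ is not an anchor. Then

$$\nu\le 1/p,\qquad \sum_w o(w|t)\,\nu(w)=1\quad\forall t\in[m].\tag{2}$$

Let $X^i$ denote $X$ with its $i$-th word replaced by a fresh draw from $o(\cdot|H_i)$. Draws at different positions are independent given $H$.

**Lemma 3.1.** *Let $P\in\mathcal J(o,\Gamma)$.*

*(a) If $P(h,x)>0$, then $o(x_i|h_i)>0$ for all $i$. In particular, anchors carry their own tags.*

*(b) If $o(x_i|h_i)>0$ and $s=o(u|h_i)/o(x_i|h_i)>0$, then*
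$$sP(h,x)/\Gamma\le P(h,x[i\to u])\le\Gamma sP(h,x).$$

*(c) For every $f\ge0$, we have $\mathbf E_P\,f(H,X,X^i)\le\Gamma\,\mathbf E_P\,f(H,X^i,X)$.*

*Proof.* For (a), apply (1) with $o(u|h_i)=0$ and $o(x_i|h_i)>0$. For (b), apply (1) in both directions. For (c), a triple $(h,x,y)$ with $x$ and $y$ equal outside position $i$ has probability $P(h,x)o(y_i|h_i)$, which is at most $\Gamma P(h,y)o(x_i|h_i)$. □

## 4 Learning Taggers without Labels

### 4.1 Agreement on Words Forces Agreement on Tags

**Proposition 4.1.** *Let $P,Q\in\mathcal J(o,\Gamma)$, let $a,b$ be taggers, and let $0<\gamma\le1$. Then*

$$\mathrm{dis}_P(a,b)+\mathrm{dis}_Q(a,b)\le(1+\gamma)(1+\Gamma^6)\big(\mathrm{err}_P(a)+\mathrm{err}_Q(b)\big)+\frac{C\,\Gamma^2}{\gamma^7p}\,\mathrm{hel}(P,Q).$$

The idea is as follows. Suppose that $P$ and $Q$ confidently tag a sentence in different ways. At a position where they differ, insert an anchor of the tag favored by $P$. The new sentence is likelier under $P$ than under $Q$, so it is a witness that their word marginals differ.

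The difficulty is that up to $N$ positions may lead to the same witness, so witnesses could be rare. We control such collisions by removing *two* anchors from the witness. The resulting sentence has two comparably likely taggings under $Q$, and so collisions can be charged to $\mathrm{err}_Q(b)$.

*Proof.* By averaging, it suffices to treat a fixed $I$. Sum out the tags outside $I$. From now on, taggings and tagger outputs lie in $[m]^I$, and positions range over $I$. Condition (1), and hence Lemma 3.1, still holds at these positions. Put

$$\eta=\gamma/10,\qquad\Lambda=1+\Gamma^6,\qquad e_a=\mathrm{err}_P(a),\qquad e_b=\mathrm{err}_Q(b).$$

**Step 1: disputed sentences.** Let $U$ be the set of $x$ with $P(x)>e^\eta Q(x)$ or $Q(x)>e^\eta P(x)$. On $U$,

$$\big(\sqrt{P(x)}-\sqrt{Q(x)}\big)^2\ge(1-e^{-\eta/2})^2\max\{P(x),Q(x)\}.$$

Therefore

$$\beta:=P(U)+Q(U)\le C\,\mathrm{hel}(P,Q)/\eta^2.\tag{3}$$

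For $x\notin U$ with $P(x)>0$, let $\alpha(x)=1-P(a(x)|x)$ and $\alpha'(x)=1-Q(b(x)|x)$. Call such an $x$ *disputed* if $a(x)\ne b(x)$ and $\Lambda(\alpha+\alpha')\le2e^{-3\eta}$. If such an $x$ has $a(x)\neq b(x)$ but is not disputed, then

$$P(x)+Q(x)\le 2e^\eta\min\{P(x),Q(x)\}\le e^{4\eta}\Lambda\big(\alpha P(x)+\alpha'Q(x)\big).$$

Summing over $x$ gives

$$\mathrm{dis}_P(a,b)+\mathrm{dis}_Q(a,b)\le e^{4\eta}\Lambda(e_a+e_b)+\beta+(P+Q)(\text{disputed}).\tag{4}$$

Let $G$ be the set of disputed sentences with $\alpha'\le\alpha$. We will prove that

$$P(G)+Q(G)\le\eta\,\Gamma^6e_b+C\,\Gamma^2\beta/(\eta^5p).\tag{5}$$

Exchanging $(P,a)$ with $(Q,b)$ bounds the remaining disputed sentences. Since $e^{4\eta}+\eta\le1+\gamma$, the proposition then follows from (3)–(5).

On $G$ we have $\alpha+\Gamma^6\alpha'\le\frac\Lambda2(\alpha+\alpha')\le e^{-3\eta}$. Consequently,

$$\Gamma^6\alpha'\le e^{-3\eta}(1-\alpha)\le e^{-3\eta}(1-\alpha'),\qquad 1-\alpha\ge\eta.\tag{6}$$

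Thus the ratio $\rho(x)=P(a(x),x)/Q(b(x),x)$ lies in $[\eta e^{-\eta},e^\eta]$ on $G$. Partition $G$ into at most $\eta^{-2}$ *cells*, on each of which $\rho$ varies by a factor of at most $e^\eta$.

**Step 2: counting witnesses.** Let $d(y)$ be the Hamming distance between $a(y)$ and $b(y)$. For $F\subseteq G$, define

$$\phi_i^F(h,y)=\begin{cases}1/d(y)&\text{if }y\in F,\ a(y)=h,\ b(y)_i\ne h_i,\\0&\text{otherwise,}\end{cases}$$

$$A_i^F(h,x)=\nu(x_i)\sum_u o(u|h_i)\,\phi_i^F(h,x[i\to u]),\qquad A^F=\sum_iA^F_i.$$

Note that $\sum_i\phi_i^F(h,y)$ is the indicator that $y\in F$ and $a(y)=h$. Write $A=A^G(H,X)$. By (6), (2) and Lemma 3.1(c),

$$\eta P(G)\le\sum_i\mathbf E_P\big[\phi_i^G(H,X)\,\nu(X^i_i)\big]\le\Gamma\,\mathbf E_PA.\tag{7}$$

We claim that $A>0$ implies $X\in U$. Suppose that $P(h,x)>0$ and $A_i^G(h,x)>0$. Then $x_i$ is an anchor of $h_i$. Moreover, some $y=x[i\to u]\in G$ has $a(y)=h$, $b(y)_i\ne h_i$ and $s:=o(u|h_i)/o(x_i|h_i)>0$. Every tagging $c$ with $Q(c,x)>0$ has $c_i=h_i$, and so differs from $b(y)$. Lemma 3.1(b) gives

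$$Q(x)\le\frac\Gamma s\,\alpha'(y)\,Q(y),\qquad P(x)\ge P(h,x)\ge\frac{1-\alpha(y)}{\Gamma s}\,P(y).$$

By (6) and $y\notin U$, we get $Q(x)\le e^{-2\eta}P(x)$, which proves the claim. Cauchy–Schwarz now yields

$$(\mathbf E_PA)^2\le\beta\;\mathbf E_PA^2.\tag{8}$$

**Step 3: collisions produce ambiguity.** Put $\kappa=e^{-\eta}\Gamma^{-4}$. When $Q(c,z)>0$, call $c'\ne c$ a *rival* of $c$ at $z$ if $Q(c',z)\ge\kappa\,Q(c,z)$. Let $r(c,z)$ be the Hamming distance from $c$ to its nearest rival. Set $r(c,z)=\infty$ if there is no rival or if $Q(c,z)=0$. For $y\in G$, define

$$B(y)=\sum_k\nu(y_k)\sum_v\frac{o(v\,|\,b(y)_k)}{r\big(b(y),\,y[k\to v]\big)}.$$

Fix a cell $F$. Since $A_i^F\le1/p$, the diagonal terms of $(A^F)^2$ sum to at most $A^F/p$. By symmetry, the off-diagonal terms have total expectation at most

$$2\sum_{j\ne k}\mathbf E_P\Big[\nu(X_j)\,\nu(X_k)\,\phi_j^F(H,X^j)\,\phi_k^F(H,X^k)\,\mathbb 1\{d(X^j)\le d(X^k)\}\Big].\tag{9}$$

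Consider an outcome of positive probability on which a summand is nonzero. Write $(h,x)$ for the tagged sentence and $u,v$ for the words drawn at positions $j,k$. Put

$$y=x[j\to u],\quad y'=x[k\to v],\quad z=y[k\to v],\quad c=b(y),\quad c'=b(y').$$

The sentence $y$ retains the anchor at $k$, and $y'$ retains the anchor at $j$. Hence $c_k=h_k$ and $c'_j=h_j$. Also $c'_k\ne h_k$, so $c'\ne c$.

Let $s=o(u|h_j)/o(x_j|h_j)$ and $s'=o(v|h_k)/o(x_k|h_k)$. By Lemma 3.1(b), $Q(c,z)$ is within a factor $\Gamma$ of $s'Q(c,y)=s'P(h,y)/\rho(y)$. It is therefore within a factor $\Gamma^2$ of $ss'P(h,x)/\rho(y)$. In the same way, $Q(c',z)$ is within a factor $\Gamma^2$ of $ss'P(h,x)/\rho(y')$.

Since $y$ and $y'$ lie in the same cell, $c'$ is a rival of $c$ at $z$. The triangle inequality through $h$ gives $r(c,z)\le d(y)+d(y')\le2d(y')$. Thus $\phi_k^F(h,y')\le2/r(c,z)$.

Insert this bound into (9), sum over $k$ and $v$, and apply Lemma 3.1(c) at position $j$. The expression (9) is then at most

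$$4\sum_j\mathbf E_P\big[\nu(X_j)\,\phi_j^F(H,X^j)\,B(X^j)\big]\le4\Gamma\sum_j\mathbf E_P\big[\nu(X_j^j)\,\phi_j^F(H,X)\,B(X)\big].$$

By (2), the right side equals $4\Gamma\sum_{y\in F}P(a(y),y)B(y)$. We have $\rho\le e^\eta$, and $A^2\le\eta^{-2}\sum_F(A^F)^2$, where the sum is over cells. It follows that

$$\mathbf E_PA^2\le\eta^{-2}\Big(\frac{\mathbf E_PA}{p}+4e^\eta\,\Gamma\sum_{y\in G}Q(b(y),y)\,B(y)\Big).\tag{10}$$

**Step 4: ambiguity is rare.** Applying Lemma 3.1(c) to $Q$ gives

$$
\begin{aligned}
\sum_{y\in G}Q(b(y),y)B(y)&=\sum_k\mathbf E_Q\bigg[\frac{\nu(X_k)\,\mathbb 1\{X\in G,\ b(X)=H\}}{r(H,X^k)}\bigg]\\
&\le\Gamma\;\mathbf E_Q\bigg[\frac{\sum_k\nu(X_k^k)\,\mathbb 1\{X^k\in G,\ b(X^k)=H\}}{r(H,X)}\bigg].
\end{aligned}\tag{11}
$$

Condition on $(H,X)=(c,z)$ with $r(c,z)<\infty$, and let $c^*$ be a nearest rival. If $c^*_k=c_k$, then by Lemma 3.1(b) every possible value $y$ of $X^k$ satisfies

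$$Q(c^*,y)/Q(c,y)\ge\kappa/\Gamma^2=e^{-\eta}\Gamma^{-6}.$$

But if $y\in G$ and $b(y)=c$, then (6) bounds this ratio by $\alpha'/(1-\alpha')\le e^{-3\eta}\Gamma^{-6}$. So only the $r(c,z)$ positions where $c^*$ differs from $c$ contribute to the last numerator in (11). By (2), each contributes at most 1 in expectation. Hence (11) is at most $\Gamma\,Q(r(H,X)<\infty)$.

Pairs $(c,z)$ with $c\ne b(z)$ have total $Q$-mass $e_b$. If $b(z)$ has a rival $c'$ at $z$, then $Q(b(z),z)\le Q(c',z)/\kappa$, so such pairs $(b(z),z)$ have total mass at most $e_b/\kappa$. Thus (11) is at most $\Gamma(1+1/\kappa)e_b\le3\Gamma^5e_b$.

Combining this with (8) and (10) gives

$$(\mathbf E_PA)^2\le\frac{\beta}{\eta^2}\Big(\frac{\mathbf E_PA}{p}+14\Gamma^6e_b\Big),\qquad\text{so}\qquad \mathbf E_PA\le\frac{\beta}{\eta^2p}+\frac{\sqrt{14\beta\,\Gamma^6e_b}}{\eta}.$$

Finally, $Q(G)\le2P(G)$. By (7) and the inequality $\sqrt{st}\le s+t/4$,

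$$P(G)+Q(G)\le\frac{3\Gamma}{\eta}\,\mathbf E_PA\le\frac{3\Gamma\beta}{\eta^3p}+\eta\,\Gamma^6e_b+\frac{32\,\Gamma^2\beta}{\eta^5}.$$

This proves (5). □

One consequence is a sufficient condition for likelihood to imply accuracy.

**Corollary 4.1.** *Let $P,Q\in\mathcal J(o,\Gamma)$, and let $e^*$ be the least error of any tagger under $P$. Every tagger $b$ satisfies*

$$\mathrm{err}_P(b)\le5\Gamma^6\big(e^*+\mathrm{err}_Q(b)\big)+\frac{C\,\Gamma^2}{p}\;\mathbf E_P\log\frac{P(X)}{Q(X)}.$$

*Proof.* Take $\gamma=1$ and let $a$ attain $e^*$. Then $\mathrm{err}_P(b)\le e^*+\mathrm{dis}_P(a,b)$, and $\mathrm{hel}(P,Q)$ is at most the Kullback–Leibler divergence. □

If $Q$ is a fitted model, $\mathrm{err}_Q(b)$ is the error of $b$ on the model's own samples. Measuring it requires no annotation.

### 4.2 Derivation of a Learning Algorithm

We now remove the need for a generative model. Convexity turns Proposition 4.1 into a test between any two taggers. The construction follows the tests between convex hypotheses of Le Cam (1973) and Birgé (2006), in the saddle-point form of Goldenshluger et al. (2015).

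Let $K=(1+\gamma)(1+\Gamma^6)$ and $\lambda=2\gamma^7p/(C\Gamma^2)$, with $C$ as in Proposition 4.1.

**Proposition 4.2.** *For taggers $a\ne b$ and an integer $S\ge1$, there are functions $T_{ab}=-T_{ba}:[n]^N\to\mathbb R$ such that every $P\in\mathcal J(o,\Gamma)$ satisfies*

$$\log\mathbf E_P\,e^{-T_{ab}(X)}\le\frac1S-\lambda\big(\mathrm{dis}_P(a,b)-K\,\mathrm{err}_P(a)\big),$$

*and the same inequality with $a$ and $b$ exchanged.*

*Proof.* For $\tau\in\{a,b\}$, let

$$M_\tau(T,P)=\log\mathbf E_Pe^{-T(X)}+\lambda\big(\mathrm{dis}_P(a,b)-K\,\mathrm{err}_P(\tau)\big).$$

The function $\Phi=M_a(T,P)+M_b(-T,Q)$ is continuous, convex in $T$, and concave in $(P,Q)\in\mathcal J(o,\Gamma)^2$.

Fix $(P,Q)$ and take $T(x)=\frac12\log\frac{P(x)+\xi}{Q(x)+\xi}$. Both exponential moments are at most $\sum_x\sqrt{(P(x)+\xi)(Q(x)+\xi)}$, which tends to $1-\mathrm{hel}(P,Q)$ as $\xi\downarrow0$. By Proposition 4.1, the remaining terms of $\Phi$ sum to at most $2\,\mathrm{hel}(P,Q)$. Hence $\inf_T\Phi\le0$.

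Since $\mathcal J(o,\Gamma)^2$ is compact and convex, the minimax theorem (Sion, 1958) lets us exchange the infimum over $T$ with the maximum over $(P,Q)$. So some $T$ satisfies

$$\max_PM_a(T,P)+\max_QM_b(-T,Q)\le2/S.$$

Adding a constant to $T$ preserves this sum and can make the two maxima equal. Take the result as $T_{ab}$. □

> **Select-Tagger**
>
> **Input:** lexicon $o$, parameters $\Gamma,\gamma$, class $\mathcal T$, sentences $x^{(1)},\dots,x^{(S)}$
>
> - For each pair $a\ne b$, compute $T_{ab}$ and the empirical disagreement $\widehat{\mathrm{dis}}(a,b)$.
> - Say that $b$ *challenges* $a$ if $\sum_sT_{ab}(x^{(s)})\le0$.
> - Let $R(a)$ be the largest $\widehat{\mathrm{dis}}(a,b)$ over challengers $b$ of $a$, or $0$ if there is none.
>
> **Output:** a tagger $\hat a$ that minimizes $R$

Figure 1: Selecting a tagger from unlabeled sentences.

**Theorem 4.1.** *Let $P\in\mathcal J(o,\Gamma)$ with $o$ and $\Gamma$ known. Let $\mathcal T$ be a finite class of taggers, let $\mathrm{OPT}=\min_{a\in\mathcal T}\mathrm{err}_P(a)$, and let $\gamma,\delta\in(0,1]$. Run **Select-Tagger** with parameter $\gamma/7$ on $S$ independent unlabeled sentences from $P$. With probability at least $1-\delta$,*

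$$\mathrm{err}_P(\hat a)\le(1+\gamma)(2+\Gamma^6)\,\mathrm{OPT}+\frac{C\,\Gamma^2\log(3|\mathcal T|/\delta)}{\gamma^7\,p\,S}.$$

*Proof.* We analyze the algorithm with parameter $\gamma$ and rescale at the end. Put $\ell=\log(3|\mathcal T|/\delta)$. Let $\bar Z$ be the average of $S$ independent copies of a variable $Z\in[0,M]$. By the multiplicative Chernoff bound, each of the inequalities

$$\bar Z\le(1+\gamma)\,\mathbf EZ+\frac{CM\ell}{\gamma S},\qquad\mathbf EZ\le(1+\gamma)\,\bar Z+\frac{CM\ell}{\gamma S}\tag{12}$$

fails with probability at most $e^{-\ell}$.

Let $a^*$ attain OPT, and put $r_0=K\cdot\mathrm{OPT}+(1+\ell)/(\lambda S)$. By Proposition 4.2 and Markov's inequality, a tagger $b$ with $\mathrm{dis}_P(a^*,b)>r_0$ challenges $a^*$ with probability at most $e^{-\ell}$. So with probability at least $1-\delta$, no such $b$ challenges $a^*$, and (12) holds for every $\widehat{\mathrm{dis}}(a^*,b)$. On this event,

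$$R(a^*)\le(1+\gamma)r_0+C\ell/(\gamma S).$$

Of any two distinct taggers, at least one challenges the other. Therefore

$$\widehat{\mathrm{dis}}(a^*,\hat a)\le\max\{R(a^*),R(\hat a)\}=R(a^*).$$

Using (12) once more,

$$\mathrm{err}_P(\hat a)\le\mathrm{OPT}+\mathrm{dis}_P(a^*,\hat a)\le\mathrm{OPT}+(1+\gamma)^2r_0+C\ell/(\gamma S).$$

Now replace $\gamma$ by $\gamma/7$ and use $(1+\gamma/7)^3\le1+\gamma$. □

The class may consist of all log-linear or neural taggers with a given description length, in which case $\log|\mathcal T|$ is at most of the order of that length. Computing $T_{ab}$ requires a convex program of size exponential in $N$.

### 4.3 A Learner That Only Evaluates the Taggers

Let $L$ be the largest possible size of $I$. For each training sentence $x$, draw $I$. At each $i\in I$ where $x_i$ is an anchor, say of the tag $t_i$, draw $u_i\sim o(\cdot|t_i)$ and put $y^i=x[i\to u_i]$. Define

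$$Z_{ab}=\sum_{i}\nu(x_i)\,\frac{\mathbb 1\{a(y^i)_i=t_i\ne b(y^i)_i\}}{|\{j\in I:a(y^i)_j\ne b(y^i)_j\}|},$$

where the sum is over these anchor positions and $0/0=0$. Output the tagger $\hat a=\arg\min_b\max_a\bar Z_{ab}$.

**Theorem 4.2.** *In the setting of Theorem 4.1, this learner makes at most $SL|\mathcal T|$ tagger evaluations and does not need $\Gamma$. With probability at least $1-\delta$,*

$$\mathrm{err}_P(\hat a)\le(1+\gamma)(1+\Gamma^2)\,\mathrm{OPT}+\frac{C\,\Gamma L\log(3|\mathcal T|/\delta)}{\gamma\,p\,S}.$$

*Proof.* Among the positions of $I$ where $a(X)$ and $b(X)$ differ, consider the fraction at which $a$ is correct, taken to be zero if there are none. Let $f_{ab}$ be its expectation. Then

$$f_{ab}\le\mathrm{err}_P(b)\le\mathrm{err}_P(a)+f_{ab}.$$

By Lemma 3.1(c) in both directions and (2), $f_{ab}/\Gamma\le\mathbf EZ_{ab}\le\Gamma f_{ab}$. Also $0\le Z_{ab}\le L/p$.

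Apply the first inequality of (12) to every $Z_{aa^*}$ and the second to every $Z_{a^*b}$. With $\zeta=CL\ell/(\gamma pS)$, we obtain

$$\bar Z_{a^*\hat a}\le\max_a\bar Z_{a\hat a}\le\max_a\bar Z_{aa^*}\le(1+\gamma)\,\Gamma\cdot\mathrm{OPT}+\zeta.$$

Hence $f_{a^*\hat a}\le(1+\gamma)^2\Gamma^2\,\mathrm{OPT}+3\Gamma\zeta$. Replace $\gamma$ by $\gamma/3$. □

### 4.4 Construction of the Lexicon

Theorem 4.1 tolerates a constant relative error in the lexicon, however long the sentences are. For independent emissions, the factorization method of Arora et al. (2013) and Stratos et al. (2016) attains this accuracy without any Markov assumption.

Suppose that $N\ge2$ and $P(h,x)=q(h)\prod_io(x_i|h_i)$, where $q$ and the anchored lexicon $o$ are both unknown. Let $J$ be uniform on $[N-1]$, and suppose that every tag has positive probability at position $J$. Define

$$W_{w,t}=\Pr(X_J=w,\,H_J=t),\qquad\Theta_{t,w}=\Pr(X_{J+1}=w\mid H_J=t).$$

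**Corollary 4.2.** *Suppose that $m$ and $\sigma,\mu>0$ are known, that the $m$-th singular value of $\Theta$ is at least $\sigma$, and that every nonzero entry of $W$ is at least $\mu$. Let $\mathcal T$ be finite and closed under renaming of tags. From*

$$S+\mathrm{poly}(n,1/\sigma,1/\mu,1/\gamma)\,\log(2/\delta)$$

*unlabeled sentences, with no lexicon supplied, one can select a tagger whose error up to a renaming of tags is at most*

$$(3+\gamma)\,\mathrm{OPT}+\frac{C\log(3|\mathcal T|/\delta)}{\gamma^7\,p\,S}$$

*with probability at least $1-\delta$.*

*Proof.* Every word of positive probability has probability at least $\mu$ at position $J$. The additional sentences therefore reveal all such words with high probability, and we discard the others.

Given $H_J$, the word $X_J$ is independent of $X_{J+1}$, so the bigram matrix is $\mathcal B=W\Theta$. After its rows are normalized, each row is a convex combination of the rows of $\Theta$. Each row of $\Theta$ occurs at an anchor.

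We use the following consequence of Gillis and Vavasis (2014, Theorem 3), noting that the rows of $\Theta$ have Euclidean norm at most 1. Suppose that every row of such a matrix is perturbed by at most $\zeta\le\sigma^3/(C\sqrt m)$ in Euclidean norm. Then the successive projection algorithm returns the rows of $\Theta$, up to order, each within $C\zeta/\sigma^2$.

Apply this to the normalized rows of the empirical bigram matrix $\hat{\mathcal B}$ to obtain $\hat\Theta$. Put $\hat W=\hat{\mathcal B}\hat\Theta^+$. Once the spectral norm of $\hat\Theta-\Theta$ is at most $\sigma/2$, we have

$$\|\hat W-W\|=\big\|\big(\hat{\mathcal B}-\mathcal B+W(\Theta-\hat\Theta)\big)\hat\Theta^+\big\|\le\frac2\sigma\big(\|\hat{\mathcal B}-\mathcal B\|+\|\hat\Theta-\Theta\|\big).$$

Let $\xi=\gamma/100$. By Hoeffding's inequality, the stated number of additional sentences makes this at most $\xi\mu/10$, with total failure probability at most $\delta/2$.

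Set the entries of $\hat W$ below $\mu/2$ to zero and normalize the columns. The resulting lexicon $\hat o$ has the same zeros as $o$, and its other entries are within a factor $e^\xi$ of those of $o$. Thus $P\in\mathcal J(\hat o,e^{2\xi})$, and every tag has anchor mass at least $p/2$ under $\hat o$. Apply Theorem 4.1 to the remaining $S$ sentences with parameters $\gamma/10$ and $\delta/2$. □

## 5 Lower Bounds

The following bounds apply to learners that know $o$ and may output any tagger. We use whole-sentence error. In the *erasure lexicon*, each of the tags $+$ and $-$ emits its own name with probability $p$ and the word "?" otherwise.

### 5.1 Sample Size

**Proposition 5.1.** *Let $k\ge1$, $p\le1/2$ and $\epsilon\le1/8$. There is a family of instances with $\Gamma=1$, $|\mathcal T|=2^k$ and $\mathrm{OPT}=0$ on which every learner with $S\le k/(32p\epsilon)$ has worst-case expected error greater than $\epsilon$.*

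*Proof.* Add to the erasure lexicon two tags $0$ and $1$ that always emit their own names. Draw $\theta\in\{+,-\}^k$ uniformly and put $\theta_0=+$. A sentence consists of the fixed-length binary code of an index $j\in\{0,\dots,k\}$, followed by one word with tag $\theta_j$. Each $j\ge1$ has probability $8\epsilon/k$. The class contains one perfect tagger for each $\theta$.

A given $j\ge1$ appears in the sample with a final anchor with probability at most $8\epsilon pS/k\le1/4$. Otherwise $\theta_j$ is uniform given the sample. The sentence with index $j$ and final word "?" has probability at least $4\epsilon/k$. So the expected error is at least $k\cdot\frac34\cdot\frac12\cdot\frac{4\epsilon}k>\epsilon$. □

### 5.2 The Approximation Factor

**Proposition 5.2.** *For $\Gamma>1$ and $p<1$, there are two instances with a common class and $\mathrm{OPT}>0$ with the following property. For every learner and sample size, on one of the instances the error is at least $\Gamma^2\,\mathrm{OPT}$ with probability at least $1/2$.*

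*Proof.* Take $N=1$ and the erasure lexicon. With a normalizing constant $\theta$, put

$$P(+,?)=\Gamma^2\theta,\qquad P(-,?)=\theta,\qquad P(+,+)=P(-,-)=\Gamma\theta p/(1-p).$$

This satisfies (1). Exchanging $+$ and $-$ gives a second instance with the same word marginal. Let $\mathcal T$ consist of the two taggers that respect the anchors, so that $\mathrm{OPT}=\theta$. Either choice of tag for "?" costs $\Gamma^2\theta$ in one of the instances. □

### 5.3 Model Assumptions

**Full rank cannot replace anchors.** Let $\Gamma>1$ and $N=1$. Take two tags whose emission distributions on two words are proportional to $(\Gamma,1)$ and $(1,\Gamma)$. This lexicon has full rank. A constant tag paired with a uniform word satisfies (1), whichever tag is used. The two cases cannot be distinguished, although each has a perfect tagger.

**Both directions of (1) matter.** Take the erasure lexicon with $p=1/2$. Let $H$ be uniform over sequences with an even number of $-$ tags under $P$, and with an odd number under $Q$. Erase either one position or none, choosing uniformly among the $N+1$ options. Inserting an anchor never lowers the probability of a tagged sentence, but removing one can. Each model has a perfect tagger, and these taggers disagree whenever a position is erased. Yet $\mathrm{hel}(P,Q)=1/(N+1)$. So Proposition 4.1 fails if only the insertion of anchors is controlled.

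## 6 Related Work

### 6.1 Latent-Variable Models

Anchor methods (Arora et al., 2013; Stratos et al., 2016; Clark and Fijalkow, 2020) and spectral methods (Hsu et al., 2012) estimate a specified generative model. Yang et al. (2026) study unsupervised sequence labeling with factorized emissions, a given label distribution and a rank condition.

Population recovery allows an arbitrary hidden sequence under known independent noise (Moitra and Saks, 2013; Polyanskiy et al., 2017). It estimates the probability of a fixed sequence, which is the accuracy of a tagger that ignores its input. Those results have purely additive error. Ours lose a factor on OPT, but they cover arbitrary taggers and dependent emissions.

Proposition 4.1 was suggested in part by the anti-concentration results of Fox et al. (2021) for polynomials in independent bits with nonnegative coefficients and no constant term. Under independent erasures, the number of wrong taggings from a fixed set that are consistent with a sentence is such a polynomial. Our second-moment argument does not use independence.

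### 6.2 Training and Evaluation without Labels

For a known full-rank lexicon with independent emissions, the *token* error of any tagger has an unbiased estimate from unlabeled data. This underlies universal denoising (Weissman et al., 2005) and its neural version (Moon et al., 2016). In that setting it gives a factor of 1, which is better than ours. Passing from token error to sentence error, however, can multiply OPT by $N$. Steinhardt and Liang (2016) estimate risk from three conditionally independent views when the loss decomposes across them.

The use of unambiguous words to make training examples for ambiguous ones appears in Leacock et al. (1998). Section 4.3 combines this idea with minimum-distance selection in the style of Yatracos (1985). Learning from a tag dictionary goes back at least to Merialdo (1994), and learning from prototype words to Haghighi and Klein (2006). Bounds with a multiplicative loss also arise for partial labels (Cour et al., 2011) and for self-training under expansion assumptions (Wei et al., 2021).

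To our knowledge, Theorem 4.1 is the first guarantee on whole-sentence error from unlabeled text that covers arbitrary finite tagger classes and arbitrary tag distributions with no dependence on sentence length. This appears to be new even for a known erasure lexicon with $\Gamma=1$.

## 7 Conclusion

Given an anchored lexicon that predicts single-word substitutions to within a bounded factor, raw text suffices to learn any finite class of taggers up to a constant multiple of its best error. The amount of text needed is optimal in the class size, the anchor mass and the accuracy.

Three questions remain open. The first is whether the rate of Theorem 4.1 can be attained with polynomially many tagger evaluations. The second is whether its $\Gamma^6$ can be lowered to $\Gamma^2$, which matters because $\Gamma$ may be large for real text. The third is whether, for $\Gamma=1$, the factor 3 can be lowered to 1 with a sample size that is still independent of sentence length.
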